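# Minimax Signal Detection in Sparse Additive Regression: Eigenvalues Do Not Determine the Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

In Gaussian white noise, the minimax rate for detecting a sparse additive signal depends on the reproducing kernel only through its eigenvalues. We show that this fails in regression, and we determine how much faster detection can be. For independent covariates with a common known law, a known sparsity bound, and any kernel bounded by one, we find the nonasymptotic minimax separation rate up to universal constants. We treat both standard Gaussian noise and an unknown noise law under a fourth moment bound on the response. Apart from a cap, the rate is the white noise rate with each eigenvalue replaced by its minimum over a neighbourhood of the covariate law. For every spectrum we identify the fastest and slowest possible rates. If the top eigenvalue is at least $1/n$, the required signal energy is at least of the order of the $3/4$ power of its capped white noise value, and this exponent is attained. Polynomial gains already occur for Sobolev spaces with heavy-tailed covariates.

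## 1 Introduction

Sparse additive models allow a few out of many covariates to act nonlinearly on a response. Their estimation theory is well developed when the components lie in a reproducing kernel Hilbert space (RKHS) [18]. We consider the question of whether there is any signal at all. We observe independent pairs $(X_i,Y_i)$ with

$$Y_i=f(X_i)+\xi_i,\qquad f(x)=\sum_{j\in S}f_j(x_j),\qquad 1\le i\le n,\tag{1}$$

where $X_i$ has $p$ coordinates and the unknown set $S$ has at most $s$ elements. The aim is to test $f\equiv0$ against $\|f\|_2\ge\varepsilon$.

This problem has mainly been studied through its Gaussian white noise analogue. Ingster and Lepski [10] and Gayraud and Ingster [7] treated Sobolev components. Kotekal and Gao [15] solved the white noise problem for a generic RKHS with eigenvalues $\mu_1\ge\mu_2\ge\cdots$. Set $L=\log(1+p/s^2)$. After undoing their normalization $\mu_1=1$, their squared separation rate is $s\Lambda_{\rm wn}$, where

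$$\Lambda_{\rm wn}=\Big(\mu_1\wedge\frac Ln\Big)\vee\Gamma,\qquad \Gamma=\max_{k\in\mathbb N}\Big\{\mu_k\wedge\frac{\sqrt{kL}}n\Big\}.\tag{2}$$

They adopt white noise as a proxy for (1), motivated by asymptotic equivalence [4, 19].

Several results support the proxy. Jirak, Meister and Rohde [13] prove equivalence for additive regression with a moderately growing number of components. Ingster and Sapatinas [11] recover white noise testing rates over ellipsoids under random design, assuming the squares of the leading basis functions sum to a constant. In sparse linear regression, Ingster, Tsybakov and Verzelen [12] recover the sequence model rates, except that a known noise variance caps the squared rate at $n^{-1/2}$. One would therefore expect (2), suitably capped, to be the rate in (1). A caution comes from Pathak, Wainwright and Xiao [17], who show that the risk of estimation over an ellipsoid can depend on more of the design law than its covariance.

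We make three contributions.

First, we find the minimax separation rate in (1) for all $p,s,n$ and every kernel bounded by one, when the covariates are independent with a common known law. The squared rate is $n^{-1/2}\wedge s\Lambda$ for standard Gaussian noise. It is $1\wedge s\Lambda$ for an unknown noise law under a fourth moment bound. Here $\Lambda$ has the form (2), but with *discounted* eigenvalues that depend on the eigenfunctions. In the dense regime, our optimal test adds a heteroskedasticity statistic to the usual quadratic statistic.

Second, we determine how far (2) can be improved in this model. Among kernels with a given spectrum, the capped white noise rate is the slowest possible. The fastest is obtained by replacing $k$ in $\sqrt{kL}$ by $\sum_{l\le k}(1\wedge n\mu_l)$. Both extremes are attained. When $\mu_1\ge1/n$, they can differ in order only beyond a second phase transition at $s\asymp\sqrt{pN_n}$, where $N_n=\#\{k:\mu_k\ge1/n\}$.

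Third, we show that the gain occurs for classical spaces. Take Cauchy covariates, the Sobolev space $H^2(\mathbb R)$, and $s=p$. If $n^{4/3}\ll p\ll n^{10/7}$, the white noise rate diverges while the regression rate tends to zero, even with an unknown noise law.

The white noise theorem of [15] is unaffected. Our results describe when it carries over to regression.

### 1.1 Notation

We write $a\lesssim b$ if $a\le Cb$ for a universal constant $C$, and $a\asymp b$ if also $b\lesssim a$. The symbols $\|\cdot\|_2$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(Q)$ or $L^2(Q^{\otimes p})$, where $Q$ is the covariate law. For Euclidean vectors we write $|v|$ and $v\cdot w$. The $L^2(Q)$ projection onto a subspace $V$ is $P_V$. We often use

$$sL\ge s\log(1+1/s)\ge\log2.\tag{3}$$

### 1.2 Setup

#### 1.2.1 Design and kernel

The variables $X_{ij}$ are independent with known law $Q$. The kernel is $K(x,x')=\sum_k\mu_k\psi_k(x)\psi_k(x')$, where $\mu_1>0$, the $\mu_k$ are nonincreasing and nonnegative, and the $\psi_k$ are orthonormal in $L^2(Q)$. As in [15], components are centered, so $\int\psi_k\,dQ=0$. The RKHS $\mathcal H$ consists of the functions $g=\sum_k\theta_k\psi_k$ with $\|g\|_{\mathcal H}^2=\sum_k\theta_k^2/\mu_k<\infty$. Our only further assumption on the kernel is

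$$\sup_xK(x,x)\le1.$$

It implies $\|g\|_\infty\le\|g\|_{\mathcal H}$ and $\sum_k\mu_k\le1$.

#### 1.2.2 Parameter space

Let $\mathcal F_s$ be the set of functions in (1) with $|S|\le s$ and $\|f_j\|_{\mathcal H}\le1$ for all $j$. The errors are i.i.d. and independent of the design. We consider two models.

* **Model G.** The errors are $N(0,1)$.
* **Model U.** The error law is unknown. The function $f$ and the error law are constrained only by $f\in\mathcal F_s$, $E\xi_1=0$ and $EY_1^4\le16$.

The constant $16$ fixes the scale of the response. By Jensen's inequality, Model U has $\|f\|_2\le2$ and $E\xi_1^4\le16$.

#### 1.2.3 Problem

In either model, define

$$\mathcal R(\varepsilon)=\inf_\varphi\Big\{\sup_{f\equiv0}P\{\varphi=1\}+\sup_{f\in\mathcal F_s,\ \|f\|_2\ge\varepsilon}P\{\varphi=0\}\Big\}.$$

In Model U, both suprema also range over the admissible error laws. An empty supremum is zero. We write $\mathcal R_{\rm G}$ and $\mathcal R_{\rm U}$ for the two risks, and we seek nonasymptotic separation rates in the sense of Baraud [1].

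## 2 Minimax rates

### 2.1 A heuristic

Take $s=p$. Suppose each $f_j$ takes the values $\pm\delta$ on a known set $B$ of probability $w\ll1/n$ and vanishes elsewhere. In white noise, each coordinate costs at least one degree of freedom, so detection needs $\|f\|_2^2\gtrsim\sqrt p/n$.

In regression we also see how many coordinates of $X_i$ fall in $B$, and $Y_i^2$ tends to be larger when this count is larger. Correlating the two detects signals with $\|f\|_2^2\gg\sqrt{p\cdot nw}/n$. This suggests that a region of probability $w$ can be examined at a cost of $nw$ degrees of freedom, however many basis functions live on it. The next definition makes the trade precise.

### 2.2 Preliminaries

For a nonnegative $u\in L^2(Q)$, let

$$\mu_k(u)=0\vee\sup_{\substack{E\subset\mathcal H\\ \dim E=k}}\ \min_{\substack{g\in E\\ \|g\|_{\mathcal H}=1}}\int g^2(1-u)\,dQ.$$

This is the $k$th positive eigenvalue of $K$ under the signed measure $(1-u)\,dQ$, or zero if there is none. In particular, $\mu_k(0)=\mu_k$.

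**Definition 1.** For real $\nu>0$, the *discounted eigenvalue* is

$$\widetilde\mu(\nu)=\inf\big\{\mu_{\lceil\nu\rceil}(u):u\ge0,\ \|u\|_2^2\le\nu/n\big\}.$$

Set

$$\widetilde\Gamma=\sup_{\nu>0}\Big\{\widetilde\mu(\nu)\wedge\frac{\sqrt{\nu L}}n\Big\},\qquad \Lambda=\Big(\mu_1\wedge\frac Ln\Big)\vee\widetilde\Gamma.$$

We will show that the separation rates are given by

$$\varepsilon_{\rm U}^2=1\wedge s\Lambda,\qquad \varepsilon_{\rm G}^2=n^{-1/2}\wedge s\Lambda.\tag{4}$$

Taking $u=0$ gives $\widetilde\Gamma\le\Gamma$, so $\Lambda\le\Lambda_{\rm wn}\le\mu_1$. Since $\widetilde\mu$ is nonincreasing,

$$\widetilde\Gamma\le\widetilde\mu(\nu)\vee\frac{\sqrt{\nu L}}n\quad\text{for every }\nu>0.\tag{5}$$

For $\lambda>0$, write $\nu(\lambda)=n^2\lambda^2/L$. The following three lemmas are proved in Appendix A.

**Lemma 1.** If $0<\lambda\le\Lambda_{\rm wn}$, then $\nu(\lambda)\le2n\sqrt{s\lambda}$.

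The next lemma is central. Its first part supplies a test and its second part a prior.

**Lemma 2 (Duality).** Let $\lambda>0$ and $\nu=\nu(\lambda)$.

(a) If $\lambda>\widetilde\Gamma$, there are a subspace $V\subset\mathcal H$ with $\dim V<\nu$ and a function $u\ge0$ with $\|u\|_2^2\le\nu/n$ such that

$$\|g\|_2^2\le\|P_Vg\|_2^2+\int ug^2\,dQ+\lambda\|g\|_{\mathcal H}^2\quad\text{for all }g\in\mathcal H.\tag{6}$$

(b) If $\lambda<\widetilde\Gamma$, there are finitely many $L^2$-orthonormal functions $\phi_l\in\mathcal H$ and weights $r_l\in[0,1/\nu]$ summing to one such that

$$\lambda\sum_lr_l\|\phi_l\|_{\mathcal H}^2\le2,\qquad\Big\|\sum_lr_l\phi_l^2\Big\|_2^2\le\frac{4n}\nu.$$

**Lemma 3.** Let $\phi_1,\dots,\phi_k\in\mathcal H$ be $L^2$-orthonormal with $\|\phi_l\|_{\mathcal H}^2\le1/\lambda_0$. Let $d_l\in[0,1]$ and $D=\sum_ld_l$. If $\|\sum_ld_l\phi_l^2\|_2^2\le MnD$ with $M\ge1$, then

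$$\widetilde\Gamma\ge\frac13\Big(\lambda_0\wedge\frac{\sqrt{DL/M}}n\Big).$$

### 2.3 Lower bound

**Theorem 1.** In the setting of Section 1.2, for each $\eta\in(0,1)$ there is $c_\eta>0$, depending only on $\eta$, such that for all $n\ge1$, $1\le s\le p$ and $0<c<c_\eta$,

$$\mathcal R_{\rm U}(c\,\varepsilon_{\rm U})\ge1-\eta,\qquad\mathcal R_{\rm G}(c\,\varepsilon_{\rm G})\ge1-\eta.$$

As in [1, 15], the prior has a uniformly random support and components with random signs. In regression we must also control the squares of the components, and Lemma 2(b) does this.

In Model U, the marginal law of the response must not reveal the signal. For Gaussian linear models it suffices to reduce the noise variance, as in [12]. Here $f(X_i)$ may be far from Gaussian. We therefore take a band-limited null density, a familiar device in deconvolution [16], and deconvolve the law of $f(X_i)$ from it exactly.

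### 2.4 Upper bound

**Theorem 2.** In the setting of Section 1.2, for each $\eta\in(0,1)$ there is $C_\eta$, depending only on $\eta$, such that for all $n\ge1$, $1\le s\le p$ and $C>C_\eta$,

$$\mathcal R_{\rm U}(C\varepsilon_{\rm U})\le\eta,\qquad\mathcal R_{\rm G}(C\varepsilon_{\rm G})\le\eta.$$

The main case is

$$\mu_1>L/n\quad\text{and}\quad s\Lambda\le2^{-10}.\tag{7}$$

Under (7), we have $\Lambda\ge L/n$. Then (3) gives $ns\Lambda\ge\log2$, and in particular $n\ge2$.

#### 2.4.1 Thresholding in the sparse regime

Let $\lambda=4\Lambda$, $r=n\lambda$, $d=\#\{k:\mu_k\ge\lambda\}$ and $\Psi=(\psi_1,\dots,\psi_d)$. Clip the responses by setting $Z_i=\tau(Y_i)$, where $\tau(y)=(-1)\vee(y/9)\wedge1$. With $N=\lfloor n/2\rfloor$, put

$$A_j=\frac1{\sqrt N}\sum_{i\le N}Z_i\Psi(X_{ij}),\qquad A_j'=\frac1{\sqrt N}\sum_{N<i\le2N}Z_i\Psi(X_{ij}),\qquad W_j=A_j\cdot A_j'.$$

Let $t=eC_1r$, with $C_1$ the universal constant in (9) below. Let $\alpha(Y)$ be the expectation of $(W_j-t)_+$ when the responses are held fixed and column $j$ is redrawn from $Q$. Define

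$$T_{\rm sparse}=\sum_{j=1}^p\big\{(W_j-t)_+-\alpha(Y)\big\}.$$

The thresholding follows [6, 15]. Centering by redrawing a column is in the spirit of conditional randomization [5].

**Proposition 1 (Sparse).** Assume (7) and $s<\sqrt p$. There are $B_\eta,C_\eta$, depending only on $\eta$, such that in Model U the test $\mathbf 1\{T_{\rm sparse}>B_\eta sr\}$ has total error at most $\eta$ against $\|f\|_2^2\ge C_\eta s\Lambda$.

#### 2.4.2 A heteroskedasticity term in the dense regime

Let $\lambda=2\Lambda$, and take $V$ and $u$ from Lemma 2(a). For an orthonormal basis $(\phi_l)$ of $V$, let $\Phi(x)=(\phi_l(x_j))_{l,j}$. Put $\bar u=\int u\,dQ$ and $H(x)=\sum_{j=1}^p(u(x_j)-\bar u)$. Define

$$T_{\rm dense}=\frac1{n(n-1)}\sum_{i\ne i'}Y_iY_{i'}\,\Phi(X_i)\cdot\Phi(X_{i'})+\frac1n\sum_{i=1}^nH(X_i)Y_i^2.$$

The first term is the U-statistic of [11, 12]. The second is of Breusch–Pagan type [3]. Such terms also appear on the diagonal of variance component score statistics [8]. The new ingredient is the joint choice of $V$ and $u$.

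**Proposition 2 (Dense).** Assume (7) and $s\ge\sqrt p$. There are $B_\eta,C_\eta$, depending only on $\eta$, such that in Model U the test $\mathbf 1\{T_{\rm dense}>B_\eta s\lambda\}$ has total error at most $\eta$ against $\|f\|_2^2\ge C_\eta s\Lambda$.

## 3 Comparison with white noise

### 3.1 The range of rates for a given spectrum

Define

$$D_n(k)=\sum_{l\le k}(1\wedge n\mu_l),\qquad\underline\Gamma=\max_{k\in\mathbb N}\Big\{\mu_k\wedge\frac{\sqrt{D_n(k)L}}n\Big\}.$$

Like $\Gamma$, this depends on the kernel only through its eigenvalues.

**Theorem 3.** In the setting of Section 1.2, the following hold for all $p,s,n$.

(i) Every kernel satisfies $\underline\Gamma/3\le\widetilde\Gamma\le\Gamma$.

(ii) If $\sup_k\int\psi_k^4\,dQ\le M$, then $\widetilde\Gamma\ge(\Gamma\wedge s^{-1})/(6\sqrt M)$. Hence $\Lambda$ may be replaced by $\Lambda_{\rm wn}$ in (4), up to a factor depending only on $M$.

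(iii) For every nonincreasing sequence $\mu_k\ge0$ with $0<\sum_k\mu_k\le1$, there are two kernels on $[0,1]$, bounded by one, with these eigenvalues under the uniform law. The first satisfies the condition in (ii) with $M=1$. The second has $\widetilde\Gamma\le\underline\Gamma$.

At a maximizer $k$ in (2), we have $\mu_k\ge\Gamma$ and so $D_n(k)\ge k(1\wedge n\Gamma)$. Therefore

$$3\widetilde\Gamma\ge\underline\Gamma\ge\Gamma\sqrt{1\wedge n\Gamma}.\tag{8}$$

If $s\le\sqrt{pN_n}$, then $N_nL\ge\log2$, so $n\Gamma\gtrsim1$ and $\Lambda\asymp\Lambda_{\rm wn}$. Thus the eigenfunctions matter only when the energy per component falls below the order $1/n$. The next result gives the largest possible effect.

**Corollary 1 (Three-quarters law).** If $\mu_1\ge1/n$, then

$$(ns\Lambda_{\rm wn})^{3/4}\lesssim ns\Lambda\le ns\Lambda_{\rm wn}.$$

Consequently,

$$\frac{1\wedge s\Lambda_{\rm wn}}{\varepsilon_{\rm U}^2}\lesssim n^{1/4},\qquad\frac{n^{-1/2}\wedge s\Lambda_{\rm wn}}{\varepsilon_{\rm G}^2}\lesssim n^{1/8}.$$

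The exponents $3/4$, $1/4$ and $1/8$ are sharp. For all integers $n\ge2$ and $k\ge1$, there is a kernel with $\mu_1=1/2$ such that, at $s=p=k^3$, we have $ns\Lambda_{\rm wn}\asymp k^2$ and $ns\Lambda\asymp k^{3/2}$.

### 3.2 Special cases

In this subsection, constants may depend on the fixed kernel and covariate law.

#### 3.2.1 Polynomial decay

Let $\mu_k\asymp k^{-\beta}$ with $\beta>1$, and set

$$x=Ln^{1/\beta},\qquad\kappa_0=\frac\beta{2\beta+1}.$$

Then $\Gamma\asymp1\wedge(x^{\kappa_0}/n)$. For $x\le1$ we have $\underline\Gamma\asymp x^{1/2}/n$, because $D_n(k)\asymp n^{1/\beta}$ for $k\ge n^{1/\beta}$. Beyond the second transition, the exponent of $x$ therefore lies between $\kappa_0$ and $1/2$.

#### 3.2.2 Sobolev spaces with heavy-tailed covariates

Let $Q$ have density $q(t)\asymp(1+|t|)^{-\beta}$ on $\mathbb R$, as a Student law does. Let $\mathcal H$ consist of the $Q$-centered functions in $H^m(\mathbb R)$, with $\|g\|_{\mathcal H}^2=\sum_{l=0}^m\int(g^{(l)})^2\,dt$. Since $\|g\|_\infty\le\|g\|_{\mathcal H}$ and $q>0$, the assumptions of Section 1.2 hold.

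**Proposition 3.** Let $m$ be an integer and $1<\beta<2m$. Then $\mu_k\asymp k^{-\beta}$, and for all $p,s,n$,

$$\varepsilon_{\rm U}^2\asymp1\wedge\frac sn\Big(L+\big(x^{\kappa_0}\wedge x^{\kappa_m}\big)\Big),\qquad\kappa_m=\frac{2m-1}{4m-1-1/\beta}.$$

The same formula holds for $\varepsilon_{\rm G}^2$ with the leading $1$ replaced by $n^{-1/2}$.

The white noise rate does not depend on $m$ here, but the regression rate does. We have $\kappa_0<\kappa_m<1/2$, and $\kappa_m\to1/2$ as $m\to\infty$. For Cauchy covariates, $m=2$ and $s=p\ge\sqrt n$,

$$s\Lambda_{\rm wn}\asymp p^{3/5}n^{-4/5},\qquad\varepsilon_{\rm U}^2\asymp1\wedge p^{7/13}n^{-10/13}.$$

This is the example from the introduction.

## 4 Discussion

For eigenfunctions bounded in $L^4$, such as the trigonometric basis, Theorem 3(ii) justifies the white noise proxy up to the cap. In general the proxy overstates the difficulty of detection. It charges a full degree of freedom to every eigenfunction, including those supported where the sample rarely falls.

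Several questions remain open. Our tests use $s$, $K$ and $Q$, and we have not studied adaptation, dependent coordinates or sharp constants. The lower bound in Model U uses errors with polynomial tails. It therefore does not determine the rate for Gaussian errors of unknown variance when $s\Lambda\gg n^{-1/2}$.

## 5 Proofs

We write $(X,Y)$ for a generic observation when no confusion can arise. Appendix B states the cited tools (T1)–(T4) and proves a moment bound, Lemma 6. The proof of Theorem 3 uses only Lemmas 1–3, so (8) is available throughout.

### 5.1 Minimax upper bounds

#### 5.1.1 Sparse

*Proof of Proposition 1.* Here $L>\log2$. If $\Gamma\ge1/n$, then $\Gamma\le3\widetilde\Gamma$ by (8). Otherwise $\Gamma\le2L/n$. In both cases $\Gamma<\lambda$. The definition of $d$ and the bound on $K$ then give

$$dL\le r^2,\qquad d\le2r^2,\qquad r\ge4L,\qquad|\Psi(x)|^2\le1/\lambda.$$

**Inactive columns.** Suppose column $j$ is independent of the responses. The summands of $A_j$ are then i.i.d. and centered, have norm at most $\sqrt{3/r}$, and have total covariance at most $I$. The same holds for $A_j'$, which is independent of $A_j$.

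Set $a=2+L$, so that $a\le4L\le r$. Integrating the tail bound (T1) gives, for every unit vector $v$,

$$(E|A_j'|^a)^{1/a}\lesssim\sqrt d+\sqrt a,\qquad(E|A_j\cdot v|^a)^{1/a}\lesssim\sqrt a.$$

Conditioning on $A_j'$, we obtain a universal $C_1$ with

$$(E|W_j|^a)^{1/a}\le C_1r.\tag{9}$$

Hence $E(W_j-t)_+^2\le t^{2-a}E|W_j|^a\le C_1^2r^2e^{-L}$. This also applies to a redrawn column, so $E\alpha(Y)\le C_1r$.

Given the responses, the terms of $T_{\rm sparse}$ with $j\notin S$ are independent and centered. Their sum has second moment at most $C_1^2r^2pe^{-L}\le C_1^2(sr)^2$. The Type I error is therefore at most $C_1^2/B_\eta^2$. Using $(w-t)_+\ge w-t$ for the active terms, we also get

$$T_{\rm sparse}\ge\sum_{j\in S}W_j-R,\qquad E|R|\lesssim sr.\tag{10}$$

**Active columns.** Suppose $\|f\|_2^2\ge64s\lambda$. Let $g$ be obtained by projecting each $f_j$ onto $\psi_1,\dots,\psi_d$. Then $\|f-g\|_2\le\sqrt{s\lambda}\le\|f\|_2/8$.

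The function $\bar\tau(v)=E\tau(v+\xi)-E\tau(\xi)$ is nondecreasing, is $\frac19$-Lipschitz, and vanishes at zero. On $[-6,6]$ its slope is at least $P\{|\xi|<3\}/9\ge1/18$. Lemma 6 gives $Ef^4\le13\|f\|_2^2$, so

$$E[\bar\tau(f)f]\ge\frac1{18}\Big(\|f\|_2^2-\frac{Ef^4}{36}\Big)\ge\frac{\|f\|_2^2}{36}.$$

Also $|E[\bar\tau(f)(f-g)]|\le\|f\|_2^2/72$. Since $g$ is centered,

$$E[\tau(Y)g(X)]=E[\bar\tau(f)g]\ge\|f\|_2^2/72.$$

As $\|g\|_2\le\|f\|_2$, the vector $v_f=(E[Z_1\Psi(X_{1j})])_{j\in S}$ satisfies $|v_f|\ge\|f\|_2/72$.

The stacked vectors $(A_j)_{j\in S}$ and $(A_j')_{j\in S}$ are independent, with mean $\sqrt Nv_f$ and covariance at most $I$. Thus $\sum_{j\in S}W_j$ has mean $M_f=N|v_f|^2\gtrsim n\|f\|_2^2$ and variance at most $2M_f+sd$. We have $sd\le2(sr)^2$ and $sr\ge1$. Chebyshev's inequality, Markov's inequality and (10) now yield

$$P\{T_{\rm sparse}<M_f/4\}\lesssim\frac{sr}{M_f}+\Big(\frac{sr}{M_f}\Big)^2.$$

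Under the alternative, $M_f\gtrsim C_\eta sr$. Choose $B_\eta$ large and then $C_\eta$ large. ∎

#### 5.1.2 Dense

*Proof of Proposition 2.* Let $\nu=\nu(\lambda)=4\nu(\Lambda)$. Lemma 1 and (7) give $\nu\le n/4$, so $\bar u\le\|u\|_2\le1/2$. Since $s\ge\sqrt p$, we have $L\ge(\log2)p/s^2$. Together with $ns\Lambda\ge\log 2$, this gives

$$p\nu/n^2\le2(s\lambda)^2,\qquad1/n\le s\lambda.\tag{11}$$

Write $T_{\rm dense}=T_1+T_2$ for its two terms. Independence and centering of the coordinates give

$$ET_1=\sum_j\|P_Vf_j\|_2^2,\qquad ET_2=E[Hf^2]=\sum_j\int uf_j^2\,dQ-\bar u\|f\|_2^2.$$

Both vanish under the null, whatever the error law. Summing (6) over $j\in S$ shows

$$ET_{\rm dense}\ge\tfrac12\|f\|_2^2-s\lambda.$$

By Lemma 6(ii), every centered additive $h\in L^2$ satisfies $E[h(X)^2Y^4]\lesssim\|h\|_2^2$, and hence $E[h(X)^2Y^2]\lesssim\|h\|_2^2$. Taking $h=H$ gives

$$\operatorname{Var}T_2\lesssim p\|u\|_2^2/n\le p\nu/n^2.$$

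Taking $h=v\cdot\Phi$ shows that $\Sigma=E[Y^2\Phi\Phi^\top]$ has operator norm $\lesssim1$. This matrix has at most $p\nu$ rows. The vector $\theta=E[Y\Phi]$ has $|\theta|\le\|f\|_2$. The variance formula for U-statistics gives

$$\operatorname{Var}T_1\le\frac4n\theta^\top\Sigma\theta+\frac{2\operatorname{tr}\Sigma^2}{n(n-1)}\lesssim\frac{\|f\|_2^2}n+\frac{p\nu}{n^2}.$$

By (11), $\operatorname{Var}T_{\rm dense}\lesssim s\lambda\|f\|_2^2+(s\lambda)^2$. Chebyshev's inequality bounds both errors once $B_\eta$, and then $C_\eta$, are large. ∎

#### 5.1.3 Combining the tests

*Proof of Theorem 2.* **Model U.** Every admissible signal has $\|f\|_2^2\le4\wedge s\mu_1$. If (7) fails, then $\Lambda=\mu_1$ or $\varepsilon_{\rm U}^2>2^{-10}$, so the alternative is empty for $C>64$. If (7) holds, apply Proposition 1 or 2.

**Model G.** We first give a test $\varphi_0$ with total error at most $\eta/2$ against $\|f\|_2^2\ge C_\eta'n^{-1/2}$. As in [12], consider $n^{-1}\sum_iY_i^2-1$. Its mean is $\|f\|_2^2$. By Lemma 6(i), $EY^4\le13(1\vee\|f\|_2^4)$, so its variance is at most $13(1\vee\|f\|_2^4)/n$. Chebyshev's inequality provides $\varphi_0$ when $n$ exceeds some $n_\eta$.

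For $n\le n_\eta$, reject when $|Y_1|>z$, with $z$ a normal quantile depending on $\eta$. Since $\sum_jE|f_j|^3\le\|f\|_2^2$, the Berry–Esseen theorem gives $P\{|Y_1|\le z\}\lesssim(1+z)/\|f\|_2$. This is small when $C_\eta'$ is large.

Fix a small constant $c_\eta'\le1$. If $s\Lambda\ge c_\eta'n^{-1/2}$, then $\varphi_0$ suffices. Otherwise $\varepsilon_{\rm G}^2=\varepsilon_{\rm U}^2=s\Lambda$. If moreover $\mu_1\le L/n$, the alternative is empty for $C>1$.

In the remaining case, $(\log2)/n\le s\Lambda<c_\eta'n^{-1/2}$. For small $c_\eta'$ this forces $C_\eta'n^{-1/2}\le1$, so $\varphi_0$ detects every $f$ with $\|f\|_2\ge1$. The null and all signals with $\|f\|_2\le1$ belong to Model U. Take the maximum of $\varphi_0$ and the Model U test with error $\eta/2$. ∎

### 5.2 Minimax lower bounds

#### 5.2.1 The prior

**Lemma 4.** Let $0<\lambda<\Lambda$. There is a symmetric random function $g\in\mathcal H$, taking finitely many values, with $\|g\|_{\mathcal H}\le1$ and $\|g\|_2^2=\lambda/4$, such that the following holds. If $g'$ is an independent copy and $v$ is fixed with $\|v\|_2^2\le\lambda/4$, then

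$$Ee^{n\langle g,v\rangle}\le e^{2L},\qquad Ee^{n\langle g^2,g'^2\rangle}\le e^{2L}.$$

*Proof.* Let $\nu=\nu(\lambda)$, and let $\epsilon_l$ be independent random signs.

**Case 1: $n\lambda\le L$.** Take $g=\frac12\sqrt\lambda\,\epsilon_1\psi_1$. Since $\lambda\le\mu_1$, we have $\|g\|_{\mathcal H}\le1$. Both exponents are at most $n\lambda/4\le L$.

In the other two cases $n\lambda>L$, and therefore $\lambda<\widetilde\Gamma$.

**Case 2: $n\lambda>L$ and $n\lambda\ge1$.** Let $k=\lceil\nu\rceil$. Since $\lambda<\Gamma$, we have $\mu_k>\lambda$. Take $g=\frac12\sqrt{\lambda/k}\sum_{l\le k}\epsilon_l\psi_l$. Then $\|g\|_{\mathcal H}\le1$, and

$$Ee^{n\langle g,v\rangle}\le\exp\big(n^2\lambda\|v\|_2^2/(8k)\big)\le e^L.$$

For each $x$, the variable $g'(x)$ is a Rademacher sum of variance at most $K(x,x)/(4k)\le1/(4k)$. Apply Jensen's inequality for the probability measure $4g^2\,dQ/\lambda$, followed by (T2):

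$$Ee^{n\langle g^2,g'^2\rangle}\le\sup_xEe^{n\lambda g'(x)^2/4}\le\Big(1-\frac{n\lambda}{8k}\Big)^{-1/2}\le e^L.$$

The last two steps use $n\lambda/k\le L/(n\lambda)\le1\wedge L$.

**Case 3: $L<n\lambda<1$.** With $\phi_l,r_l$ from Lemma 2(b), let $g_0=\frac12\sqrt\lambda\sum_l\sqrt{r_l}\,\epsilon_l\phi_l$. Then $\|g_0\|_2^2=\lambda/4$ and $E\|g_0\|_{\mathcal H}^2\le1/2$. Let $g$ have the law of $g_0$ conditioned on $\|g_0\|_{\mathcal H}\le1$. This event is symmetric and has probability at least $1/2$.

The variables $U=n\langle g,v\rangle$ and $W=n\langle g^2,g'^2\rangle$ satisfy $|U|\le1/4$, $0\le W\le1/4$ and $EU=0$. Moreover,

$$EU^2\le2n^2\cdot\frac\lambda{4\nu}\cdot\frac\lambda4\le L,\qquad EW\le4n\cdot\frac{\lambda^2}{16}\Big\|\sum_lr_l\phi_l^2\Big\|_2^2\le L.$$

Conclude with $e^U\le1+U+U^2$ and $e^W\le1+2W$. ∎

Draw $S$ uniformly among the subsets of size $s$, and draw independent copies $g_j$ of $g$. For a small $c\in(0,1/2]$, our prior is

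$$f=c\sum_{j\in S}g_j(x_j),\qquad\|f\|_2^2=c^2s\lambda/4.\tag{12}$$

Primes denote an independent draw. Let $J=S\cap S'$, and define

$$\Delta_0=\frac{n\lambda^2|J|}{16},\qquad\Delta_{ab}=n\Big|\sum_{j\in J}\langle g_j^a,(g_j')^b\rangle\Big|\quad(a,b\in\mathbb N).$$

**Lemma 5.** Suppose $0<\lambda<\Lambda$ and $s\lambda\le1$. If $t_0$ and $t_{ab}$ are nonnegative with total $t\le1/2$, then

$$E\exp\Big(t_0\Delta_0+\sum_{a,b}t_{ab}\Delta_{ab}\Big)\le16^t.$$

*Proof.* Each of these variables $\Delta$ satisfies $E[e^\Delta\mid J]\le2e^{2L|J|}$:

* For $\Delta_0$, Lemma 1 gives $n\lambda^2\le2L$.
* For $a,b\ge2$, we have $\Delta_{ab}\le\Delta_{22}$, and the second bound in Lemma 4 applies.
* For $a=1$, condition on the $g_j'$, use $e^{|y|}\le e^y+e^{-y}$, and apply the first bound with $v=\pm(g_j')^b$. The case $b=1$ is symmetric.

By (T3), $Ee^{L|J|}\le(1+1/s)^s\le e$. Conditional Jensen gives $Ee^{\Delta/2}\le\sqrt2e\le4$, and hence $Ee^{t\Delta}\le16^t$. The claim follows from convexity of the exponential. ∎

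#### 5.2.2 Gaussian noise

We use the following standard bound. If $Z\ge0$ is at most the likelihood ratio of a mixture of alternatives with respect to a null law $P_0$, then every test has total error at least

$$E_0(1\wedge Z)\ge1-\sqrt{E_0Z^2-2E_0Z+1}.\tag{13}$$

*Proof of Theorem 1 for Model G.* Use (12) with $\lambda=\varepsilon_{\rm G}^2/(2s)$. Then $\|f\|_2^2=c^2\varepsilon_{\rm G}^2/8\le c^2n^{-1/2}$. Let $\ell_f(x,y)=e^{yf(x)-f(x)^2/2}$, and let $Z$ be the prior average of

$$\prod_{i=1}^n\ell_f(X_i,Y_i)\,\mathbf 1\{|f(X_i)|\le1\}.$$

The components of $f$ are independent, centered and bounded by $c$. Expanding their moment generating functions gives $Ee^{\pm\theta f(X)}\le\exp(c^{-2}\|f\|_2^2e^{\theta c})$ for $\theta>0$. Choosing $e^{\theta c}=2\sqrt n$ yields

$$1-E_0Z\le2e^2n(2\sqrt n)^{-1/c}\le2e^2\,2^{-1/c}.$$

For every real $y$ we have $e^y\mathbf 1\{|y|\le1\}\le1+y+y^2$. Lemmas 6(i) and 5 therefore give

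$$\begin{aligned}E_0Z^2&\le E\big(1+\langle f,f'\rangle+\langle f^2,f'^2\rangle\big)^n\\&\le E\exp\big(c^2\Delta_{11}+c^4\Delta_{22}+3c^4\big)\le16^{c^2+c^4}e^{3c^4}.\end{aligned}$$

As $c\to0$, the bound (13) tends to one, uniformly in all other parameters. ∎

#### 5.2.3 Unknown noise

*Proof of Theorem 1 for Model U.* Use (12) with $\lambda=\varepsilon_{\rm U}^2/(2s)$. Then $\|f\|_2^2=c^2\varepsilon_{\rm U}^2/8$.

**Step 1: the null density.** With $\operatorname{sinc}y=\sin(y)/y$, let

$$\gamma_0(y)\propto\operatorname{sinc}^6(y-\pi/4)+\operatorname{sinc}^6(y+\pi/4).$$

This density is symmetric. Since $\sin^6+\cos^6\ge1/4$, it satisfies $\gamma_0(y)\asymp(1+|y|)^{-6}$.

Differentiating $\operatorname{sinc}y=\frac12\int_{-1}^1e^{\mathrm ity}\,dt$ and integrating by parts gives $|\operatorname{sinc}^{(a)}(y)|\le1\wedge(2/|y|)$ for every $a\ge0$. Leibniz's rule then gives $|\gamma_0^{(a)}|\lesssim6^a\gamma_0$. After rescaling, we obtain a symmetric density $\gamma$ and a universal constant $A\ge1$ with

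$$\int y^4\gamma(y)\,dy\le1,\qquad|\gamma^{(a)}|\le A^a\gamma\quad\text{for all }a\ge0.$$

Under the null, the errors will have density $\gamma$.

For a power series $F(z)=\sum_aF_az^a$, put $\|F\|_A=\sum_a|F_a|A^a$. In two variables, put $\|F\|_A=\sum_{a,b}|F_{ab}|A^{a+b}$. The series of finite norm form commutative Banach algebras. Write $F(\partial)\gamma=\sum_aF_a\gamma^{(a)}$. The derivative bounds and Taylor's formula give

$$|F(\partial)\gamma|\le\|F\|_A\,\gamma,\qquad(F(\partial)\gamma)(y-v)=\big((e^{-vz}F)(\partial)\gamma\big)(y).\tag{14}$$

**Step 2: the alternative density.** Assume $cA\le1$. Write $f_j=cg_j$ and $\delta=\|f_j\|_2^2=c^2\lambda/4$. Define

$$m_j(z)=\int e^{-zf_j}\,dQ,\qquad m_f=\prod_{j\in S}m_j.$$

Since $f_j$ is centered and $A|f_j|\le1$, we have $\|m_j-1\|_A\le A^2\delta\le1/4$. So $m_j$ is invertible with $\|m_j^{-1}-1\|_A\le2A^2\delta$. As $s\delta\le c^2/8$,

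$$\|m_f^{-1}-1\|_A\le e^{2A^2s\delta}-1\le1/2.$$

Set $\gamma_f=m_f^{-1}(\partial)\gamma$. By (14), $\gamma/2\le\gamma_f\le3\gamma/2$. The series $m_f^{-1}$ has constant term one and no linear term, and $\int\gamma^{(a)}=\int y\gamma^{(a)}=0$ for $a\ge2$. Hence $\gamma_f$ is a centered probability density.

We pair the signal $f$ with the error density $\gamma_f$. This pair belongs to Model U, because $EY^4\le8(Ef^4+3/2)\le16$ by Lemma 6(i).

**Step 3: the second moment.** The likelihood ratio of one observation is $\ell_f(x,y)=\gamma_f(y-f(x))/\gamma(y)$. By (14),

$$E_0[\ell_f\ell_{f'}]=\sum_{a,b}M_{ab}\int\frac{\gamma^{(a)}\gamma^{(b)}}\gamma\,dy\le\|M\|_A,\qquad M(z,z')=\frac{E\,e^{-zf(X)-z'f'(X)}}{m_f(z)\,m_{f'}(z')}.$$

The numerator factors over coordinates, and the factors outside $J$ cancel. Thus $M=\prod_{j\in J}(1+G_j)$, where

$$G_j=\frac{G_j^0-(m_j-1)(m_j'-1)}{m_jm_j'},\qquad G_j^0=\int(e^{-zf_j}-1)(e^{-z'f_j'}-1)\,dQ.$$

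Here $m_j'$ is the series of $f_j'$ in the variable $z'$.

Since $\|e^{-zv}-1\|_A\le2A|v|$ when $A|v|\le1$, we have $\|G_j^0\|_A\le4A^2\delta$. The bounds in Step 2 then give $\|G_j-G_j^0\|_A\lesssim\delta^2$. For $c$ below a universal constant, the logarithmic series converges and

$$\|\log(1+G_j)-G_j^0\|_A\le C_2\delta^2$$

with $C_2$ universal. Using $\|e^F\|_A\le e^{\|F\|_A}$ and expanding $G_j^0$, we find

$$n\log\|M\|_A\le n\Big\|\sum_{j\in J}G_j^0\Big\|_A+C_2n\delta^2|J|=\sum_{a,b\ge1}\frac{(cA)^{a+b}}{a!\,b!}\Delta_{ab}+C_2c^4\Delta_0.$$

The coefficients on the right sum to $t=(e^{cA}-1)^2+C_2c^4$. Let $Z$ be the prior average of $\prod_i\ell_f(X_i,Y_i)$. Then $E_0Z=1$, and for small $c$ Lemma 5 gives $E_0Z^2\le16^t$. Since $t\to0$ as $c\to0$, (13) completes the proof. ∎

### 5.3 Comparison with white noise

*Proof of Theorem 3.* (i) The upper bound was noted after (4). For the lower bound, fix $k$ with $\mu_k>0$ and set $d_l=1\wedge n\mu_l$. The function $\sum_{l\le k}d_l\psi_l^2$ is at most $nK(x,x)\le n$ and has integral $D_n(k)$. Its squared norm is therefore at most $nD_n(k)$. Apply Lemma 3 with $M=1$ and $\lambda_0=\mu_k$, and maximize over $k$.

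(ii) Let $\lambda_0=\Gamma\wedge s^{-1}$ and $k=\lceil\nu(\lambda_0)\rceil$. Any maximizer in (2) is at least $k$, so $\mu_k\ge\lambda_0$. Lemma 1 gives $k\le3n$. Hence $\|\sum_{l\le k}\psi_l^2\|_2^2\le Mk^2\le3Mnk$. Since $\sqrt{kL}/n\ge\lambda_0$, Lemma 3 with $d_l=1$ gives $\widetilde\Gamma\ge\lambda_0/(3\sqrt{3M})$.

(iii) For the first kernel, let $\psi_k$ be the Rademacher functions. For the second, choose disjoint intervals $I_k$ of length $\mu_k$. When $\mu_k>0$, let $\psi_k=\pm\mu_k^{-1/2}$ on the two halves of $I_k$ and $\psi_k=0$ elsewhere. Both kernels are bounded by one.

Consider the second kernel. Fix $\lambda>\underline\Gamma$, and let $\nu=\nu(\lambda)$ and $k=\#\{l:\mu_l\ge\lambda\}$. Then $D_n(k)<\nu$. Let $u$ be the indicator of the union of those $I_l$ with $l\le k$ and $\mu_l<1/n$. Then $n\|u\|_2^2\le D_n(k)<\nu$.

The number of $l\le k$ with $\mu_l\ge1/n$ is also less than $\nu$. On the subspace where those coefficients vanish, $\int g^2(1-u)\,dQ\le\lambda\|g\|_{\mathcal H}^2$. Therefore $\widetilde\mu(\nu)\le\lambda$, and (5) gives $\widetilde\Gamma\le\lambda$. Let $\lambda\downarrow\underline\Gamma$. ∎

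*Proof of Corollary 1.* We have $ns\Lambda\ge s(1\wedge L)\ge\log2$, so the first claim holds whenever $\Lambda\asymp\Lambda_{\rm wn}$. By (8) and the remark after it, we may thus assume $s\ge\sqrt p$ and $\Lambda_{\rm wn}=\Gamma<1/n$.

Taking $k=1$ in the definition of $\underline\Gamma$ gives $\underline\Gamma\ge\sqrt L/n$. Multiplying this by the bound in (8),

$$(ns\underline\Gamma)^2\ge(ns\Gamma)^{3/2}\sqrt{sL}\gtrsim(ns\Gamma)^{3/2}.$$

This proves the first claim. The ratio bounds follow because $(b\wedge y)/(b\wedge y^{3/4})\le b^{1/4}$ for $b\ge1$ and $y>0$. Take $y=ns\Lambda_{\rm wn}$ and $b=n$ or $b=\sqrt n$.

For sharpness, use the second kernel of Theorem 3(iii) with $\mu_1=1/2$, $\mu_2=\dots=\mu_{k+1}=1/(nk)$, and all other eigenvalues zero. At $s=p=k^3$ we have $L\asymp k^{-3}$ and $1\le D_n(\cdot)\le2$. Hence $\Lambda_{\rm wn}\asymp1/(nk)$ and $\Lambda\asymp k^{-3/2}/n$. The choices $k=\lceil n^{1/2}\rceil$ and $k=\lceil n^{1/4}\rceil$ attain the two ratio bounds. ∎

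*Proof of Proposition 3.* For $T,\omega\ge1$, put $\lambda=T^{-\beta}\omega^{-2m}$. We first establish two facts.

**(A)** There is a subspace of $\mathcal H$ of codimension $\lesssim T\omega$ on which $\int_{|t|\le T}g^2\,dQ\lesssim\lambda\|g\|_{\mathcal H}^2$.

For each integer $l$ with $|l|\le T+1$, divide $[l,l+1]$ into $\lceil((1+|l|)^{-\beta}/\lambda)^{1/(2m)}\rceil$ equal cells. Require $g,\dots,g^{(m-1)}$ to vanish at the left endpoint of each cell $I$. Taylor's formula gives $\int_Ig^2\,dt\le|I|^{2m}\int_I(g^{(m)})^2\,dt$. Weighting by the density and summing proves the inequality. Since $\beta<2m$, the number of conditions is $\lesssim T+\lambda^{-1/(2m)}T^{1-\beta/(2m)}\lesssim T\omega$.

**(B)** There are $\lfloor T\omega\rfloor$ disjointly supported $\phi_l\in\mathcal H$ with $\|\phi_l\|_2=1$, $\|\phi_l\|_{\mathcal H}^2\lesssim1/\lambda$ and $\|\phi_l\|_\infty^2\lesssim T^\beta\omega$.

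Take that many intervals of length $1/\omega$ in $[T,2T]$, with disjoint interiors. Place a rescaled smooth bump of height one inside each half of each interval. Combine the two bumps with a unit coefficient vector chosen to make the $Q$-mean zero. The result is bounded by one, has squared $L^2(Q)$ norm $\asymp T^{-\beta}/\omega$, and has squared $\mathcal H$ norm $\lesssim\omega^{2m-1}$. Normalizing proves (B).

Take $\omega=1$. Since $\int_{|t|>T}g^2\,dQ\lesssim T^{-\beta}\|g\|_{\mathcal H}^2$, facts (A) and (B) and the max-min principle give $\mu_k\asymp k^{-\beta}$. If $x\ge1$, then $n\Gamma\gtrsim1$, and (8) gives $\widetilde\Gamma\asymp\Gamma\asymp1\wedge(x^{\kappa_0}/n)$.

Now let $x\le1$, and set $\omega=x^{-1/(4m-1-1/\beta)}$. Suppose first that $\omega\le n$, and take $T=(n/\omega)^{1/\beta}$. Substitution gives

$$T^\beta\omega=n,\qquad\lambda=\frac{\sqrt{T\omega L}}n=\frac{x^{\kappa_m}}n.$$

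In (B) we then have $\sum_l\phi_l^2\lesssim n$, so Lemma 3 with $d_l=1$ gives $\widetilde\Gamma\gtrsim\lambda$. Conversely, $u=\mathbf 1\{|t|>T\}$ satisfies $n\|u\|_2^2\lesssim nT^{1-\beta}=T\omega$. By (A), $\widetilde\mu(CT\omega)\lesssim\lambda$ for a large constant $C$. Then (5) gives $\widetilde\Gamma\lesssim\lambda$.

Finally, $\omega>n$ means $L<L_0=n^{1-4m}$. Regard $\widetilde\Gamma$ as a function of the real parameter $L>0$; the preceding argument holds for any such $L$. Both $\widetilde\Gamma/L$ and $x^{\kappa_m}/(nL)$ are nonincreasing in $L$, and both are of order $n^{2m-1}\ge1$ at $L_0$. By (3), $s\widetilde\Gamma\gtrsim1$ and $sx^{\kappa_m}/n\gtrsim1$. Both sides of the claimed formula are then of order one.

Since $\mu_1\asymp1$, substituting these cases into (4) finishes the proof. ∎

## Appendix A: Discounted eigenvalues

*Proof of Lemma 1.* If $\lambda\le\mu_1\wedge(L/n)$, then $\nu(\lambda)/n\le\lambda\le\sqrt\lambda$. Otherwise $\lambda\le\Gamma$. At a maximizer $k$ in (2), we have $\Gamma^3\le k\mu_kL/n^2\le L/n^2$. Hence $(\nu(\lambda)/n)^2\le\lambda/L\le s\lambda/\log2$ by (3). ∎

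*Proof of Lemma 2.* Let $k=\lceil\nu\rceil$ and $\mathcal U=\{u\ge0:\|u\|_2^2\le\nu/n\}$.

(a) Since $\sqrt{\nu L}/n=\lambda>\widetilde\Gamma$, some $u\in\mathcal U$ has $\mu_k(u)<\lambda$. The form

$$\mathfrak a(g)=\lambda\|g\|_{\mathcal H}^2+\int ug^2\,dQ$$

defines an equivalent Hilbert norm on $\mathcal H$, because $\|g\|_\infty\le\|g\|_{\mathcal H}$. The embedding into $L^2(Q)$ is compact. So there is an $\mathfrak a$-orthonormal basis $(e_l)$ that is also $L^2$-orthogonal.

Let $V$ be the span of those $e_l$ with $\|e_l\|_2\ge1$. On $V$ we have $\int g^2(1-u)\,dQ\ge\lambda\|g\|_{\mathcal H}^2$, so $\dim V\le k-1<\nu$. For $g=\sum_l\theta_le_l$,

$$\|g-P_Vg\|_2^2=\sum_{l:\,\|e_l\|_2<1}\theta_l^2\|e_l\|_2^2\le\mathfrak a(g),$$

which is (6).

(b) Since $\lambda<\widetilde\Gamma$ and $\widetilde\mu$ is nonincreasing, $\widetilde\mu(\nu)>\lambda$. Let $\mathcal D$ be the convex set of finite rank operators $\rho$ on $L^2(Q)$ with range in $\mathcal H$, trace one, and $0\preceq\rho\preceq I/k$. For a spectral decomposition $\rho=\sum_lr_l\,\phi_l\otimes\phi_l$, define

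$$F(\rho,u)=\lambda\sum_lr_l\|\phi_l\|_{\mathcal H}^2+\Big\langle u,\sum_lr_l\phi_l^2\Big\rangle.$$

Both terms are traces of $\rho$ against quadratic forms, so $F$ is well defined and affine in $\rho$. It is also affine and weakly continuous in $u$, and $\mathcal U$ is convex and weakly compact.

For each $u\in\mathcal U$ we have $\mu_k(u)>\lambda$. Hence there is a $k$-dimensional $E\subset\mathcal H$ on which $\lambda\|g\|_{\mathcal H}^2+\int ug^2\,dQ\le\|g\|_2^2$. Thus $F(P_E/k,u)\le1$. By (T4), some $\rho\in\mathcal D$ satisfies

$$2\ge\max_{u\in\mathcal U}F(\rho,u)=\lambda\sum_lr_l\|\phi_l\|_{\mathcal H}^2+\sqrt{\nu/n}\,\Big\|\sum_lr_l\phi_l^2\Big\|_2.$$

Both claimed bounds follow, and $r_l\le1/k\le1/\nu$. ∎

*Proof of Lemma 3.* We may assume $D>0$. Let $\lambda>\widetilde\Gamma$ and $\nu=\nu(\lambda)$. Apply (6) to each $\phi_l$, multiply by $d_l$, and sum. Since $\sum_l\|P_V\phi_l\|_2^2\le\dim V$, the Cauchy–Schwarz inequality gives

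$$D\le\nu+\sqrt{M\nu D}+\lambda D/\lambda_0.$$

This is impossible if both $\lambda<\lambda_0/3$ and $\nu<D/(9M)$. Hence $\lambda\ge\frac13(\lambda_0\wedge\sqrt{DL/M}/n)$. Let $\lambda\downarrow\widetilde\Gamma$. ∎

## Appendix B: Technical tools

**(T1)** Let $\zeta_1,\dots,\zeta_N$ be i.i.d. centered vectors in $\mathbb R^d$ with $|\zeta_i|\le b$ and $\sum_iE\zeta_i\zeta_i^\top\preceq I$. Set $Z=|\sum_i\zeta_i|$. Bousquet's inequality [2] states that $Z\le EZ+\sqrt{2y(1+2bEZ)}+by/3$ with probability at least $1-e^{-y}$. Since $EZ\le\sqrt d$,

$$P\{Z>2\sqrt d+\sqrt{2y}+2by\}\le e^{-y}\quad(y>0).$$

**(T2)** A Rademacher sum $\zeta$ with variance $\sigma^2$ satisfies $Ee^\zeta\le e^{\sigma^2/2}$. By Gaussian integration, $Ee^{t\zeta^2}\le(1-2t\sigma^2)^{-1/2}$ for $0\le2t\sigma^2<1$.

**(T3)** If $S,S'$ are independent uniform subsets of $\{1,\dots,p\}$ of size $s$, then $Ee^{t|S\cap S'|}\le(1+\frac sp(e^t-1))^s$ [9].

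**(T4)** Let $\mathcal U$ be a compact convex subset of a Hausdorff topological vector space, and let $\mathcal D$ be convex. If $F:\mathcal D\times\mathcal U\to\mathbb R$ is affine in each variable and continuous in the second, then $\inf_\rho\sup_uF=\sup_u\inf_\rho F$ [14].

**Lemma 6.** Let $f,f',h$ be additive functions with centered components in $L^2(Q)$. Suppose the components of $f$ and $f'$ are bounded by one.

(i) We have $\langle f^2,f'^2\rangle\le\sum_j\langle f_j^2,f_j'^2\rangle+3\|f\|_2^2\|f'\|_2^2$. In particular, $Ef^4\le\|f\|_2^2+3\|f\|_2^4$.

(ii) If $\|f\|_2\le2$, then $E[h^2f^4]\lesssim\|h\|_2^2$.

*Proof.* Expand each product over coordinates. A term vanishes if some coordinate occurs exactly once. The remaining terms are grouped by partitions of the factors into blocks of size at least two, with a distinct coordinate for each block.

In (i), the single block gives the first sum. Each of the three pairings contributes at most $\|f\|_2^2\|f'\|_2^2$ by Cauchy–Schwarz.

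In (ii), take absolute values and sum each block freely over its coordinate. A block containing both factors $h$ contributes at most $\|h\|_2^2$. A block containing one contributes at most $\|h\|_2\|f\|_2$. A block containing neither contributes at most $\|f\|_2^2$. Each of the finitely many partitions of the six factors therefore contributes at most $16\|h\|_2^2$. ∎
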